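# A TWO-LEVEL SHIFT-SPLITTING PRECONDITIONER THAT LOSES NO GMRES STEPS ON REAL POSITIVE DEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In practice the shift-splitting preconditioner $\frac12(\alpha I+A)$ is applied only approximately. We ask whether this must cost any steps of full, right-preconditioned GMRES in exact arithmetic. Suppose that the system is real and positive definite, and that the inner error is an analytic function of $A$ with a small bound and a small weighted Lipschitz constant near the numerical range. We prove that the residual norm then lies, at every step, between those of the exact preconditioners with two nearby shifts. Consequently, one explicit polynomial preconditioner is at least as good as the exact preconditioner at every step, for all real positive definite systems with $\|A\|_2\le\kappa\alpha$. For $\kappa\ge100$, the least possible degree is of order $\kappa$, and of order $\sqrt\kappa$ for Hermitian systems. For complex systems no such polynomial exists. If a fraction $\varepsilon\le\frac12$ of extra steps is allowed, the least degree for them is of order $\kappa\ln(1/\varepsilon)$.

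*Mathematics subject classification:* 65F10, 65F08.

*Key words:* Non-Hermitian positive definite matrix, Shift splitting, Two-level preconditioner, Polynomial preconditioning, GMRES.

## 1. Introduction

Consider the system of linear equations

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n, \tag{1}$$

where $A$ is *positive definite*, meaning that its Hermitian part $\frac12(A+A^*)$ is. We call the system *real* if both $A$ and $b$ are real. All norms are Euclidean.

Bai, Yin and Su [1], extending the Hermitian theory of [2], proposed the *shift-splitting preconditioner* $M(\alpha)=\frac12(\alpha I+A)$, $\alpha>0$, for the system (1). Exact solves with $M(\alpha)$ are expensive, so they replaced it by an approximation, called a *two-level preconditioner*. They argued that a good approximation should inherit the eigenvectors and the eigenvalue clustering of the exact preconditioner.

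In this paper we ask whether the second level has to lose anything at all. *Can a fixed amount of inner work per step, independent of the dimension, the right-hand side and the tolerance, give GMRES residuals that never exceed those obtained with exact solves?* One might expect that it cannot, since the exact method may converge superlinearly, or terminate, far below the accuracy of the inner solver.

The analyses of inexact preconditioning known to us all allow some loss. The relaxation theory of Simoncini and Szyld [13] ties the inner tolerances to the final one. Sifuentes, Embree and Morgan [12] bound the effect of a perturbation on the GMRES residual by an additive term. Golub and Ye [4], for the conjugate gradient method, and Güttel and Nyman [7], for flexible GMRES, obtain convergence bounds that deteriorate with the inner error. Polynomial preconditioning of GMRES is studied in [11]. Step-by-step comparisons are available for Hermitian problems: Greenbaum [5] compares the worst-case bounds of two splittings, and Kindermann and Zellinger [8] show that exact shifted solves never increase the minimal residual. See also [6].

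We show that, for real systems, a sufficiently small and smooth inner error acts like a small relative change of the shift, uniformly in the step number. It can therefore be compensated completely by taking a slightly smaller inner shift. No normality or diagonalizability is assumed.

This determines the cost of matching $M(\alpha)$ by a polynomial preconditioner on all positive definite systems with $\|A\|\le\kappa\alpha$. For $\kappa\ge100$ and $0<\varepsilon\le\frac12$, the answer is as follows, with absolute implied constants.

| Systems | Extra steps allowed to match $k$ exact steps | Least number of products with $A$ per step |
|---|---|---|
| Hermitian | none | $\Theta(\sqrt\kappa)$ |
| real | none | $\Theta(\kappa)$ |
| complex | none | no finite number suffices |
| complex | $\lceil\varepsilon k\rceil$ | $\Theta(\kappa\ln(1/\varepsilon))$ |

The paper is arranged as follows. Section 2 collects properties of the exact preconditioner and proves a rigidity theorem. Section 3 compares two-level and exact preconditioners, and constructs suitable inner solvers. Section 4 proves the bounds in the table, and Section 5 contains conclusions.

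## 2. The Exact Preconditioner

Let $\Pi_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. Throughout, GMRES is unrestarted, right-preconditioned, started from zero, and run in exact arithmetic. With a preconditioner $P$, its $k$-th residual norm is

$$r_k(P)=\min_{p\in\Pi_k}\|p(AP^{-1})b\|.$$

Scalar factors in $P$ do not matter. If all data are real, then a minimizer with real coefficients exists, as one sees by taking real parts. We write $r_k(\alpha)$ when $P=M(\alpha)$, $r_k(\infty)$ when $P=I$, and $r_k[\varphi]$ when $P^{-1}$ is replaced by $\varphi(A)$.

Put

$$g(z)=\frac z{\alpha+z},\qquad G=g(A)=\tfrac12AM(\alpha)^{-1}.$$

The functions $p\circ g$ with $p\in\Pi_k$ are exactly the functions $q(z)/(1+z/\alpha)^k$ with $q\in\Pi_k$. Hence

$$r_k(\alpha)=\min_{q\in\Pi_k}\|(I+A/\alpha)^{-k}q(A)b\|. \tag{2}$$

Since $1+(1-c)z/\alpha=(1+z/\alpha)(1-cg(z))$, it follows that for every real $c<1$,

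$$r_k\Big(\frac\alpha{1-c}\Big)=\min_{\omega_1,\dots,\omega_k\in\mathbb C}\Big\|(I-cG)^{-k}\prod_{j=1}^k(I-\omega_jG)b\Big\|. \tag{3}$$

The matrix $I-2G$ is the shift-splitting iteration matrix, which is a contraction [1, Theorem 2.1]. So is its conjugate transpose, and therefore

$$\|Gx\|^2\le\Re(x^*Gx),\qquad \|G^*x\|^2\le\Re(x^*Gx),\qquad x\in\mathbb C^n. \tag{4}$$

We use two known inequalities. Von Neumann's inequality [14], applied to $I-2G$, states that

$$\|h(G)\|\le\max_{\mathcal D}|h|,\qquad \mathcal D=\{u:|u|^2\le\Re u\},$$

for every $h$ analytic near the disk $\mathcal D$. The theorem of Crouzeix and Palencia [3] states that $\|h(A)\|\le(1+\sqrt2)\max_{W(A)}|h|$ for every $h$ analytic near the numerical range $W(A)$.

For $u\in\mathcal D$, $\nu\in\mathbb C$ and $c\ge0$, we also have

$$|1-\nu u|\le\exp\Big(-\Re(\nu u)+\frac{|\nu|^2}2\Re u\Big),\qquad \frac1{|1+cu|}\le\exp\Big(-\Big(c-\frac{c^2}2\Big)\Re u\Big). \tag{5}$$

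The first inequality follows by applying $1+t\le\exp t$ to $|1-\nu u|^2$. The second follows from $|1+cu|\ge1+c\Re u$ and $0\le\Re u\le1$.

Since $\|(I+A/\alpha)^{-1}\|\le1$, formula (2) gives $r_k(\alpha)\le r_k(\infty)$; this is the argument of [8, Theorem 1]. Thus the exact preconditioner never slows GMRES down. Among functions of $A$ that are regular at the origin, this property characterizes it.

**Theorem 2.1. (The rigidity theorem).** *Let $\varphi\not\equiv0$ be analytic in a disk about $0$. Suppose that $r_1[\varphi]\le r_1(\infty)$ for all complex diagonal positive definite $2\times2$ matrices of sufficiently small norm, and all $b$. Then $\varphi(z)=\varphi(0)/(1+z/\beta)$ for some $\beta\in(0,\infty]$.*

*Proof.* Let $f(z)=z\varphi(z)$, $A=\operatorname{diag}(z,w)$ and $b=(1,t)^T$, where $z,w$ are small and have positive real parts. Then $f(w)\ne0$, and

$$r_1[\varphi]=\frac{t|f(w)-f(z)|}{\sqrt{|f(z)|^2+t^2|f(w)|^2}}\longrightarrow\Big|1-\frac{f(z)}{f(w)}\Big|\qquad(t\to+\infty). \tag{6}$$

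Hence $|1-f(z)/f(w)|\le|1-z/w|$. Comparing first-order terms at $z=0$ gives

$$\Re\Big[z\Big(\frac{\varphi(0)}{f(w)}-\frac1w\Big)\Big]\ge0\qquad\text{whenever }\Re z>0.$$

So the analytic function $\varphi(0)/f(w)-1/w$ is real and nonnegative on an open half-disk. It is therefore a constant $1/\beta\ge0$, which is the assertion. ∎

In particular, for finite $\alpha$, no polynomial satisfies $r_1[\varphi]\le r_1(\alpha)$ on all complex positive definite systems of norm at most a given bound. Such a polynomial would have to be constant, and constants are excluded by (6).

## 3. The Two-level Preconditioners

If $b$ is an eigenvector of $A$ but not of $P$, then $r_1(P)>0$, while $r_1(\beta)=0$ for every shift $\beta$. A step-by-step comparison therefore cannot hold for general incomplete factorizations. We consider second levels of the form

$$P^{-1}=(I-e(A))M(\alpha)^{-1}. \tag{7}$$

A fixed polynomial iteration for the shifted system has this form, with $e$ a polynomial and $e(-\alpha)=1$. We put $f=g(1-e)$, so that $AP^{-1}=2f(A)$.

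Let $K$ be a compact convex subset of the closed right half-plane that is symmetric about the real axis and contains $0$ and $W(A)$. Let $\Omega=\{z:\operatorname{dist}(z,K)<\alpha/2\}$. Note that $|g|\le1$ on $\Omega$.

For $\delta>0$, we call $e$ *$\delta$-admissible* if it is analytic on $\Omega$, real on the real axis, and

$$|e(z)|\le\delta,\qquad |e(z)-e(w)|\le\delta|g(z)-g(w)|,\qquad z,w\in\Omega.$$

The first lemma moves each root of an exact residual polynomial so that the new residual function is a multiple of the old one.

**Lemma 3.1.** *Let $e$ be $\delta$-admissible with $\delta\le\frac1{64}$. For every $\omega\in\mathbb C$ there are a number $\tilde\omega$ and an analytic function $X_\omega$ on $\Omega$ such that*

$$1-\tilde\omega f=(1-\omega g)(1+gX_\omega),\qquad |X_\omega|\le\frac\delta{1-\delta}. \tag{8}$$

*The maps $\omega\mapsto\tilde\omega$ and $\omega\mapsto X_\omega(0)$ are continuous and commute with conjugation. The first maps $\mathbb C$ onto $\mathbb C$ and $\mathbb R$ onto $\mathbb R$.*

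*Proof.* The function $E=e\circ g^{-1}$ is $\delta$-Lipschitz on $g(\Omega)$. By Kirszbraun's theorem [9], it has an extension to $\mathbb C$ with the same Lipschitz constant. Compose this extension with the nearest-point projection onto the disk of radius $\delta$ about $0$, and then replace it by $\frac12(E(v)+\overline{E(\bar v)})$. The result is a $\delta$-Lipschitz extension that is bounded by $\delta$ and commutes with conjugation.

Put $\tilde0=0$ and $X_0=0$. For $\omega\ne0$ and $v=1/\omega$, put

$$\tilde\omega=\frac\omega{1-E(v)},\qquad X_\omega(z)=\frac{e(z)-E(v)}{(v-g(z))(1-E(v))}.$$

Substitution gives the identity in (8). The Lipschitz property gives the bound, which also shows that a singularity at $g(z)=v$ is removable. The symmetry is clear, and so is continuity, since $|X_\omega(0)|\le2\delta|\omega|/(1-\delta)$.

Finally, let $\mu\ne0$. The continuous map $\omega\mapsto\mu(1-E(1/\omega))$ sends the disk $|\omega-\mu|\le\delta|\mu|$ into itself. If $\mu$ is real, it also sends the real diameter into itself. By Brouwer's theorem it has a fixed point, which can be taken real if $\mu$ is real. This point satisfies $\tilde\omega=\mu$. ∎

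The second lemma controls the multiplier. The Crouzeix–Palencia constant enters only through a second-order term in an exponent, so it does not appear as a factor in the residual bounds.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, let $\omega_1,\dots,\omega_m\in\mathbb C$, and put*

$$\Psi=\prod_{j=1}^m(1+gX_{\omega_j}),\qquad\theta=\sum_{j=1}^m\Im X_{\omega_j}(0).$$

*Then, for either choice of sign,*

$$\big\|\Psi(A)^{\pm1}\exp\big(-(16m\delta\pm\imath\theta)G\big)\big\|\le1.$$

*Proof.* All the matrices commute, so it suffices to treat $m=1$. Write $X=X_{\omega_1}$ and $\delta'=32\delta/31$. The function $Y=\log(1+gX)/g$ is analytic on $\Omega$, with $Y(0)=X(0)$ and

$$|Y|\le\frac{|X|}{1-|X|}\le\frac\delta{1-2\delta}\le\delta'.$$

The set $\Omega$ contains the disk $|z|<\alpha/2$. Schwarz's lemma and the inequality $|g(z)|\ge|z|/(\alpha+|z|)$ give

$$|Y(z)-Y(0)|\le2\delta'\min\Big\{1,\frac{2|z|}\alpha\Big\},\qquad |g(z)|\ge\frac13\min\Big\{1,\frac{2|z|}\alpha\Big\}.$$

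Hence $Z=(Y-Y(0))/g$ is analytic and bounded by $6\delta'$ on $\Omega$. By [3], $\|Z(A)\|\le14.5\,\delta'$.

The matrix in the statement equals $\exp(-S)$, where

$$S=(16\delta\mp\Re Y(0))G\mp GZ(A)G.$$

By (4),

$$\begin{aligned}\Re(x^*Sx)&\ge(16\delta-\delta')\Re(x^*Gx)-14.5\,\delta'\|G^*x\|\|Gx\|\\&\ge(16\delta-15.5\,\delta')\Re(x^*Gx)=0.\end{aligned}$$

Thus $\|\exp(-tS)x\|$ is nonincreasing in $t$, and $\|\exp(-S)\|\le1$. ∎

We can now prove the main comparison.

**Theorem 3.1. (The enclosure theorem).** *Let the positive definite system (1) be real. Let $P$ be given by (7), where $e$ is $\delta$-admissible and $\delta\le\frac1{64}$. Then*

$$r_k\Big(\frac\alpha{1+20\delta}\Big)\le r_k(P)\le r_k\Big(\frac\alpha{1-20\delta}\Big),\qquad k=1,2,\dots.$$

*Proof.* Put $c=20\delta\le\frac5{16}$, so that $c-c^2/2\ge16\delta$.

Choose minimizers $\omega_1,\dots,\omega_k$ in (3) that are closed under conjugation, counting multiplicities. Let $y$ be the corresponding residual vector. By (8),

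$$\prod_{j=1}^k(I-\tilde\omega_jf(A))b=\Psi(A)(I-cG)^ky.$$

The norm of the left-hand side is at least $r_k(P)$. By symmetry, $\theta=0$. Lemma 3.2, von Neumann's inequality and (5) therefore give

$$\|\Psi(A)(I-cG)^k\|\le\max_{u\in\mathcal D}|(1-cu)\exp(16\delta u)|^k\le1.$$

This proves the upper bound.

For the lower bound, write the optimal two-level residual as $y=\prod_j(I-\mu_jf(A))b$, with the $\mu_j$ closed under conjugation. By Lemma 3.1 there are $\omega_j$, also closed under conjugation, with $\tilde\omega_j=\mu_j$. Then

$$(I+cG)^{-k}\prod_{j=1}^k(I-\omega_jG)b=\Psi(A)^{-1}(I+cG)^{-k}y.$$

By (3), the norm of the left-hand side is at least $r_k(\alpha/(1+c))$. Again $\theta=0$, so the matrix multiplying $y$ has norm at most

$$\max_{u\in\mathcal D}|\exp(16\delta u)/(1+cu)|^k\le1.\qquad∎$$

For complex systems $\theta$ need not vanish, but a few extra steps can cancel it.

**Theorem 3.2. (The delay theorem).** *Let the positive definite system (1) be complex. Let $P$ be given by (7), where $e$ is $\delta$-admissible, and let $64\delta\le c\le\frac12$. For $k\ge1$, put $\ell=\lceil9k\delta^2/c\rceil$. Then*

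$$r_{k+\ell}(P)\le r_k\Big(\frac\alpha{1-c}\Big).$$

*Proof.* Note that $1\le\ell\le k$. Take minimizers $\omega_1,\dots,\omega_k$ in (3), with residual vector $y$, and append $\omega_{k+1}=\dots=\omega_{k+\ell}=\imath\tau$, where $\tau$ is real.

The number $\theta=\theta(\tau)$ of Lemma 3.2 depends continuously on $\tau$, and $|\theta|\le2k\delta/(1-\delta)$. By the intermediate value theorem, we can choose $\tau$ so that $\ell\tau=\theta$. Then

$$\frac{\ell\tau^2}2=\frac{\theta^2}{2\ell}\le\frac{2kc}{9(1-\delta)^2}\le\frac{kc}4.$$

By (8),

$$\prod_{j=1}^{k+\ell}(I-\tilde\omega_jf(A))b=\Psi(A)(I-\imath\tau G)^\ell(I-cG)^ky.$$

Apply Lemma 3.2, von Neumann's inequality and (5). The terms $\Re(\imath\theta u)$ and $-\ell\Re(\imath\tau u)$ cancel, so the matrix multiplying $y$ has norm at most

$$\max_{u\in\mathcal D}\exp\Big[\Big(32k\delta+\frac{\ell\tau^2}2-\frac{3kc}4\Big)\Re u\Big]\le1.\qquad∎$$

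Inner accuracy alone does not imply these comparisons. Let $C_m$ be the Chebyshev polynomial of odd degree $m$, and take the usual inner iteration for a spectrum in $[0,\Lambda]$:

$$e(z)=\eta\,C_m(1-2z/\Lambda),\qquad\eta=1/C_m(1+2\alpha/\Lambda).$$

At $w=\Lambda/2$ we have $|wf'(w)/f(w)|\ge m\eta-1$. By (6) with $z\to w$, the ratio $r_1(P)/r_1(\infty)$ comes arbitrarily close to $|wf'(w)/f(w)|$ on real diagonal systems. Now let $\Lambda/\alpha\to\infty$ with $m\sim t\sqrt{\Lambda/\alpha}$. The inner error $\eta$ tends to $1/\cosh2t$, which is as small as we please, while $m\eta\to\infty$. So this second level can be arbitrarily worse than no preconditioning at the first step.

The following modification, modelled on the Fejér and Jackson kernels, repairs any sufficiently accurate inner iteration. It costs no more products with $A$ than running that iteration twice.

**Theorem 3.3. (The smoothing theorem).** *Let $p$ be a real polynomial of degree $m$ with $p(-\alpha)=1$. Suppose that $|p|\le\eta\le\frac1{160}$ on $\Omega'=\{z:\operatorname{dist}(z,K)<3\alpha/4\}$. Then*

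$$e(z)=\left(\frac{\alpha\,(p(z)-p(0))}{z\,(1-p(0))}\right)^2$$

*is $180\eta^2$-admissible, and $(1-e(z))/(\alpha+z)$ is a polynomial of degree at most $2m-3$.*

*Proof.* The last assertion follows from $e(-\alpha)=1$. Put $s=1-g=\alpha/(\alpha+z)$ and

$$\psi=\frac e{s^2}=\Big(\frac{p-p(0)}{g\,(1-p(0))}\Big)^2.$$

The Schwarz lemma argument of Lemma 3.2, now with radius $3\alpha/4$, gives $|p-p(0)|\le\frac{14}3\eta|g|$ on $\Omega'$. Hence $|\psi|\le\gamma:=22.5\,\eta^2$ there.

On the convex set $\Omega$ we have $|s|\le2$ and, by Cauchy's estimate, $|\psi'|\le4\gamma/\alpha$. Thus $|e|\le4\gamma$. Moreover,

$$\frac{e(z)-e(w)}{s(z)-s(w)}=s(z)\psi(z)+s(w)\psi(w)-\alpha\,\frac{\psi(z)-\psi(w)}{z-w},$$

and the right-hand side has modulus at most $8\gamma=180\eta^2$. ∎

## 4. The Cost of the Second Level

Fix $\Lambda>\alpha$, put $\kappa=\Lambda/\alpha$, and consider positive definite systems of all orders with $\|A\|\le\Lambda$. If $\varphi$ is a polynomial of degree less than $d$, then a GMRES step preconditioned by $\varphi(A)$ needs at most $d$ products with $A$.

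Let $d_H$ be the least $d$ for which one such polynomial satisfies $r_k[\varphi]\le r_k(\alpha)$ for all $k$ and all Hermitian systems. Define $d_R$ in the same way for real systems. For complex systems, define $d_C(\varepsilon)$ by the requirement $r_{k+\lceil\varepsilon k\rceil}[\varphi]\le r_k(\alpha)$.

**Theorem 4.1. (The cost theorem).** *For $\kappa>1$,*

$$\frac{\sqrt\kappa-1}3\le d_H\le50\sqrt{\kappa+1},\qquad\frac{\kappa-1}3\le d_R\le95\kappa+124.$$

*There are absolute constants $c_1,c_2>0$ such that, for $\kappa\ge100$ and $0<\varepsilon\le\frac12$,*

$$c_1\kappa\ln(1/\varepsilon)\le d_C(\varepsilon)\le c_2\kappa\ln(1/\varepsilon).$$

*Proof of the upper bounds.* We apply Section 3 with an inner shift $a<\alpha$ in place of $\alpha$, and construct the polynomial $p$ of Theorem 3.3.

First let $K=\{z:\Re z\ge0,\ |z|\le\Lambda\}$. The extragradient polynomial $\chi(u)=1-u+u^2$ (see [10]) is bounded by $1$ on the right half of the unit disk. Indeed, $|\chi(\imath y)|^2=1-y^2+y^4$ for real $y$, and $|\chi(u)|=|2\Re u-1|$ for $|u|=1$. The map $u(z)=(4z+3a)/(4\Lambda+6a)$ sends $\Omega'$ into this half-disk, and $\chi(-x)\ge\exp x$ for $0\le x\le1$. Hence

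$$p(z)=\Big(\frac{\chi(u(z))}{\chi(u(-a))}\Big)^N,\qquad N=\Big\lceil\Big(\frac{4\Lambda}a+6\Big)\ln\frac1\eta\Big\rceil,$$

satisfies $|p|\le\eta$ on $\Omega'$. Theorem 3.3 gives a preconditioner with $d=4N-2$.

For real systems, take $a=6\alpha/7$ and $\eta=1/160$. Then $e$ is $\frac1{140}$-admissible, and Theorem 3.1 gives $r_k[\varphi]\le r_k(\alpha)$. Here $4N-2\le95\kappa+124$.

For complex systems, take $a=\alpha/2$ and $\eta=\varepsilon^{1/4}/160$. Theorem 3.2 applies with $c=\frac12$ and $\delta=\sqrt\varepsilon/140$, and gives $\ell\le\lceil\varepsilon k\rceil$. Here $d=O(\kappa\ln(1/\varepsilon))$.

A Hermitian system is unitarily equivalent to a real diagonal one, so we may use Theorem 3.1 with $K=[0,\Lambda]$. Take

$$p(z)=\frac{C_m(1-2z/\Lambda)}{C_m(1+2a/\Lambda)},\qquad\xi(r)=\operatorname{arcosh}(1+2r/\Lambda).$$

The set $\Omega'$ lies inside the ellipse $|z|+|z-\Lambda|=\Lambda+3a/2$, and $\xi'(r)=1/\sqrt{r(r+\Lambda)}$. So on $\Omega'$,

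$$|p|\le\frac{\cosh m\xi(3a/4)}{\cosh m\xi(a)}\le2\exp\Big(-\frac m{4\sqrt{1+\Lambda/a}}\Big).$$

With $a=6\alpha/7$ and $m=\lceil4\sqrt{1+\Lambda/a}\,\ln320\rceil$, this is at most $1/160$, and $d=2m-2\le50\sqrt{\kappa+1}$. ∎

For the lower bounds we need a complex form of a classical interpolation argument; compare [5].

**Lemma 4.1.** *Let $0<x_0<x_1$ and $\sigma=(\sqrt{x_1}-\sqrt{x_0})/(\sqrt{x_1}+\sqrt{x_0})$. Let $\zeta_0,\dots,\zeta_\ell$ be complex numbers whose moduli are the $\ell+1$ Chebyshev extreme points of $[x_0,x_1]$. Then there are positive weights $\nu_j$, with sum $1$, such that*

$$\sum_j\nu_j|q(\zeta_j)|^2\ge\sigma^{2\ell}\qquad\text{for all }q\in\Pi_\ell.$$

*If $x_1=2x_0$, then $\sigma>1/6$.*

*Proof.* Put $L_j=\prod_{i\ne j}\zeta_i/(\zeta_i-\zeta_j)$ and $L=\sum_j|L_j|$. Replacing the nodes by their moduli cannot decrease $L$. For those positive nodes the $L_j$ alternate in sign, so interpolation of the Chebyshev polynomial gives

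$$L\le C_\ell\Big(\frac{x_1+x_0}{x_1-x_0}\Big)\le\sigma^{-\ell}.$$

Take $\nu_j=|L_j|/L$, and apply the Cauchy–Schwarz inequality to $1=\sum_jL_jq(\zeta_j)$. ∎

*Proof of the lower bounds for $d_H$ and $d_R$.* If the Hermitian part of $A$ is at least $\alpha I$, then (2) gives $r_k(\alpha)\le2^{-k}\|b\|$.

In the Hermitian case, use Lemma 4.1 with $\ell=d$ and positive nodes in $[\alpha,\Lambda]$. For $A=\operatorname{diag}(\zeta_j)$ and $b_j=\sqrt{\nu_j}$, we obtain

$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^d\le r_1[\varphi]\le\frac12.$$

In the real case, let $J$ be the cyclic shift of order $kd+1$, let $b$ be the first coordinate vector, and let $A=\frac12(\Lambda+\alpha)I-\frac12(\Lambda-\alpha)J$. Put $\sigma=(\kappa-1)/(\kappa+1)$. The $k$-th residual is $q(J)b$, where $\deg q\le kd$ and $q(1/\sigma)=1$. Its norm is the norm of the coefficient vector of $q$, and so is at least $\sigma^{kd}/\sqrt{kd+1}$. Letting $k\to\infty$ gives $\sigma^d\le\frac12$.

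Both bounds now follow from $\ln\frac{x+1}{x-1}\le\frac2{x-1}$ and $\frac12\ln2>\frac13$. ∎

*Proof of the lower bound for $d_C(\varepsilon)$.* We make Theorem 2.1 quantitative. Scale so that $\alpha=1$ and $\Lambda=\kappa$. Let $\varphi$ have the required property and degree less than $d$. Put $f(z)=z\varphi(z)$ and $t=d/\kappa$. Then $f\not\equiv0$, and $r_{2k}[\varphi]\le r_k(1)$ for all $k$. Below, $C$ denotes absolute constants.

*Step 1: the size of $f$.* Let $U=\{z:\Re z>0,\ 40<|z|<\kappa\}$. Diagonal systems with eigenvalues in $U$ have $r_1(1)\le\|b\|/40$. If $|f|$ took all values of some interval $[x_0,2x_0]$ on $U$, then Lemma 4.1 would give such a system with $r_2[\varphi]\ge\|b\|/36$, a contradiction. Since $U$ is connected, we may therefore normalize $f$ so that

$$\tfrac12\le|f|\le1\quad\text{on }U.$$

The set $U$ contains the open disk with diameter $[40,\kappa]$. The maximum principle in the exterior of this disk gives

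$$|f(z)|\le\Big(1+\frac{2(40+|z|)}{\kappa-40}\Big)^d\le\exp\big(4t(40+|z|)\big),\qquad z\in\mathbb C. \tag{9}$$

For small $x>0$, the function $|f|$ takes all values of $[|f(x)|,\frac12]$ on $[x,50]$, while $g$ maps $[x,50]$ into $[g(x),1]$. Compare Lemma 4.1, for $\ell=2k$, with the Chebyshev bound for $r_k(1)$, and let $k\to\infty$. This gives

$$\left(\frac{1-\sqrt{2|f(x)|}}{1+\sqrt{2|f(x)|}}\right)^2\le\frac{1-\sqrt{g(x)}}{1+\sqrt{g(x)}}.$$

Letting $x\to0$ yields $|f'(0)|\ge\frac18$. By (9) and Cauchy's estimate on $|z|=1/t$, we have $\frac18\le t\exp(160t+4)$. Hence $t$ is bounded below by a positive absolute constant.

For $|w-50|\le2$, define

$$\Phi_w(z)=(1+z)\,\frac{1-f(z)/f(w)}{1-z/w}.$$

By the preceding estimates, there is a number $B=\exp(Ct)\ge1$ such that $|f|\le B$ on $|z|\le150$, and $|\Phi_w|\le B$ on $|z|\le1$ for all these $w$.

*Step 2: the effect of the extra steps.* Let $\Gamma$ be a closed segment in $\{\Re z>0,\ |z|\le1\}$ on which $|f|$ takes all values of some interval $[x_0,2x_0]$, $x_0>0$. We claim that

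$$\min_\Gamma|\Phi_w|\le6^\varepsilon. \tag{10}$$

Let $\ell=\lceil\varepsilon k\rceil$, and choose $z_0,\dots,z_\ell\in\Gamma$ so that Lemma 4.1 applies to $\zeta_j=f(z_j)$. Choose $w_1,\dots,w_k\in U$ near $w$ so that all the numbers $\zeta_j$ and $f(w_i)$ are distinct. Put $R(z)=\prod_i\frac{1-z/w_i}{1+z}$.

Let $A$ be diagonal with entries $z_j$ and $w_i$. Give $b$ the entries $\sqrt{\nu_j}/|R(z_j)|$ at the $z_j$, and a common entry $T\ge1$ at the $w_i$. Then $r_k(1)\le\|R(A)b\|=1$, so some $p_T\in\Pi_{k+\ell}$ satisfies $\|p_T(f(A))b\|\le1$.

These polynomials are bounded at $k+\ell+1$ distinct points, so a subsequence converges as $T\to\infty$. The limit vanishes at every $f(w_i)$, and hence equals $q(\zeta)\prod_i(1-\zeta/f(w_i))$ for some $q\in\Pi_\ell$. Therefore

$$1\ge\sum_j\nu_j|q(\zeta_j)|^2\prod_i|\Phi_{w_i}(z_j)|^2\ge6^{-2\ell}\min_j\prod_i|\Phi_{w_i}(z_j)|^2.$$

Letting $w_i\to w$, and then $k\to\infty$, proves (10).

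*Step 3: the derivative is almost real.* Put

$$h(w)=\Phi_w'(0)=1+\frac1w-\frac{f'(0)}{f(w)},\qquad\gamma=\operatorname{dist}(h(w),(-\infty,0])\le B.$$

Suppose that $\gamma>0$. There is a number $v$ with $|v|=1$, $\Re v>0$ and $\Re(h(w)v)\ge3\gamma/4$. Put $\rho=\gamma/(64B^2)$ and $\Gamma=\{rv:\rho/4\le r\le\rho\}$. For $|z|\le\frac12$, Cauchy's estimates give

$$|f(z)-f'(0)z|\le2B|z|^2,\qquad|\Phi_w(z)-1-h(w)z|\le2B|z|^2.$$

Hence $\frac34\le|f(z)/(f'(0)z)|\le\frac54$ on $\Gamma$. So $|f|$ more than doubles along $\Gamma$, and (10) applies. On the other hand,

$$|\Phi_w(z)|\ge1+\frac{\gamma|z|}2\ge1+\frac{\gamma^2}{512B^2},\qquad z\in\Gamma.$$

Since $6^\varepsilon\le1+5\varepsilon$, we conclude that $\gamma\le51B\sqrt\varepsilon$ for all $|w-50|\le2$.

*Step 4: conclusion.* In particular, $|\Im h|\le51B\sqrt\varepsilon$ on this disk. By the Borel–Carathéodory inequality, $|h(w)-h(50)|\le CB\sqrt\varepsilon$ for $|w-50|\le1$. Let $1-\lambda$ be the point of $(-\infty,0]$ nearest to $h(50)$, so that $1\le\lambda\le1+B$. Consider the polynomial

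$$F(w)=f(w)\,(h(w)-1+\lambda)=(1+\lambda w)\varphi(w)-f'(0).$$

It is bounded by $CB\sqrt\varepsilon$ on $|w-50|=1$ and by $4B^2$ on $|w-50|=100$. Also $|F(-1/\lambda)|=|f'(0)|\ge\frac18$. Hadamard's three-circle theorem, with center $50$ and radii $1$, $51$ and $100$, gives

$$\tfrac18\le(CB\sqrt\varepsilon)^\vartheta(4B^2)^{1-\vartheta},\qquad\vartheta=\frac{\ln(100/51)}{\ln100}.$$

Thus $\ln(1/\varepsilon)\le C(1+\ln B)$. Since $\ln B=Ct$ and $t$ is bounded below, it follows that $d=\kappa t\ge c_1\kappa\ln(1/\varepsilon)$. ∎

## 5. Conclusions

For real positive definite systems, the second level of the shift-splitting preconditioner need not cost any GMRES steps. A smoothed inner iteration of fixed accuracy, with a slightly smaller shift, is at least as good as exact solves at every step, including superlinear phases and finite termination. Its cost is optimal among polynomial preconditioners up to an absolute factor. For complex systems, every polynomial preconditioner loses on some system, but the fraction of extra steps can be made exponentially small in $d/\kappa$.

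The constants in the upper bounds have not been optimized, and we have not tested the constructions numerically. The best constants and the effect of rounding errors remain to be determined.
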